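# Constant-Capacity Lot-sizing with Start-up Times: an Optimal (min,+) Recursion for Any Fixed Number of Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-mode lot-sizing with continuous set-ups, constant capacities, constant sequence-independent start-up times, and initial stocks as decision variables. Vanderbeck solved the single-item problem over $T$ periods in $O(T^6)$ time and conjectured that the problem is NP-hard for a fixed number of items. We give an $O(T^{3n+1})$ dynamic program for every fixed number $n$ of items. One item therefore takes $O(T^4)$ time, and the conjecture is false unless P = NP. The algorithm also handles start-ups lasting several periods. We then prove that, for every fixed $n$, the exponent $3n+1$ is best possible among (min,+) recursions, even under Wagner-Whitin costs. For arbitrary algorithms, we show that the problem is W[1]-hard with parameter $n$.

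---

A filling line serves a handful of products and has to be cleaned each time it is started for one of them. The cleaning uses capacity, so the output of a shift depends on what the line did in the shift before. The range of products is small, while the planning horizon may contain many shifts. It is natural to ask how the effort of finding an optimal plan grows with the horizon when the number of products is fixed.

Our model is that of Vanderbeck (1998). Item $i\in\{1,\dots,n\}$ has demands $d^i_t\ge0$ for $t=1,\dots,T$ and a constant capacity $C^i$, of which a start-up consumes a constant amount $L^i\in[0,C^i]$. The variables $x^i_t$, $s^i_t$, $y^i_t$ and $z^i_t$ stand for production, closing stock, set-up and start-up. Their costs $p^i_t$, $h^i_t$, $f^i_t$ and $g^i_t$ are non-negative and may vary over time. Initial stock can be bought at unit cost $h^i_0\ge 0$. The problem is

$$[LCST]\qquad \min\ \sum_i h^i_0s^i_0+\sum_{i,t}\big(p^i_tx^i_t+h^i_ts^i_t+f^i_ty^i_t+g^i_tz^i_t\big) \tag{1}$$

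subject to, for all $i$ and $t$,

$$\textstyle\sum_j y^j_t\le1, \tag{2}$$

$$s^i_{t-1}+x^i_t=d^i_t+s^i_t, \tag{3}$$

$$0\le x^i_t\le C^iy^i_t-L^iz^i_t, \tag{4}$$

$$y^i_t\in\{0,1\},\qquad y^i_0=0,\qquad z^i_t=\max\{0,\,y^i_t-y^i_{t-1}\}, \tag{5}$$

$$s^i_0\ge0,\qquad s^i_t\ge0,\qquad s^i_T=0. \tag{6}$$

The case $n=1$ is called $SILCST$. We call a solution $(y,z)$ of (2) and (5) a *pattern*, and we write $D^i_t=d^i_1+\dots+d^i_t$, with $D^i_0=0$.

We prove two main results. First, for every fixed $n$, problem $LCST$ can be solved in $O(T^{3n+1})$ arithmetic operations (Proposition 8). This lowers the bound for $SILCST$ from $O(T^6)$ to $O(T^4)$ and settles the complexity of the problem with a fixed number of items. Second, no (min,+) recursion achieves a lower order for any fixed $n$ (Proposition 3). Such a recursion is a dynamic program that combines values by additions and minima according to a scheme that does not depend on the costs. We first review earlier work and define this model of computation. The lower bounds follow, and then the algorithm.

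## 1 Literature

For one item with constant capacity and no start-ups, Florian and Klein (1971) showed that an extreme plan has at most one fractional production between consecutive periods of zero stock. They derived an $O(T^4)$ algorithm, which van Hoesel and Wagelmans (1996) improved to $O(T^3)$ for linear holding costs. Brahimi *et al* (2017) survey later single-item results.

Vanderbeck (1998) carried this structure over to *start-up times*. He solved $SILCST$ in $O(T^6)$ time, and in $O(T^4)$ time under the Wagner-Whitin condition $p_t+h_t\ge p_{t+1}$. To our knowledge, these have remained the best bounds stated for the model. With all-or-nothing production, a fixed number of items can be handled in polynomial time (van Hoesel and Kolen, 1994; Vanderbeck, 1998). For continuous set-ups, Vanderbeck listed this case as open and conjectured NP-hardness. He also deduced from van Eijl (1996) that $LCST$ is NP-hard when $n$ is part of the input.

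Our algorithm builds on dynamic programming over *cumulative production levels*, which goes back to Kırca (1990). For one item whose production cost has $m$ stationary breakpoints, Koca *et al* (2014) obtained $O(T^{2m+3})$. For linear pieces, Ou (2017) reduced this to $O(T^{m+2}\log T)$ and Papadopoulos (2024) to $O(T^{m+2})$. Papadopoulos (2026) reaches almost the same bound for concave pieces. Mehiri *et al* (2026) describe a general grid of levels and process it in linear time per period. These models have a single item and no start-up times. We take the grid technique from this line of work, and add the machine state and the observation that each item keeps its own grid when the machine is shared.

Lower bounds for *(min,+) recursions*, also called tropical circuits, originate with Schnorr (1976) and Jerrum and Snir (1982); see Jukna (2015). Korhonen (2021) and Kluk and Nederlof (2025) prove such bounds for graph problems in terms of width parameters. The interpretation of a recursion as a construction of polytopes is used by Hrubeš and Yehudayoff (2021) and by Hertrich and Stargalla (2026), who also allow positive scalar multiples. Our Proposition 1 is a geometric variant of Schnorr's counting idea. The main new ingredient is the family of lot-sizing instances to which we apply it.

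## 2 Modelling Issues

Vanderbeck proposed start-ups longer than a period as a subject for further study. A start-up of item $i$ then takes $\kappa^i$ whole periods in addition to the loss $L^i$, and patterns must satisfy

$$z^i_t=1\ \Longrightarrow\ t>\kappa^i\ \text{ and no item is set up in periods } t-\kappa^i,\dots,t-1. \tag{7}$$

Our algorithm allows arbitrary integers $\kappa^i\ge0$. Our lower bounds hold already for $\kappa^i=0$, that is, for (1)–(6).

To define the model of computation, fix all data except the costs. A *(min,+) recursion* is a finite sequence of functions of the cost vector, each of which is

1. an affine function with arbitrary real coefficients, or
2. a combination $\alpha\phi+\alpha'\phi'$ of two earlier functions, with constants $\alpha,\alpha'>0$, or
3. the minimum of two earlier functions.

The recursion computes its last function, and its *size* is the number of steps of the third kind. It may depend in any way on the demands, capacities and start-up times. Both of Vanderbeck's dynamic programs for $SILCST$ have this form once infeasible states are deleted. Algorithms that choose their next step by comparing costs, or that subtract one computed value from another, are not covered.

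Table 1 compares the results. Throughout, constants in asymptotic bounds for fixed $n$ may depend on $n$.

| Problem | Vanderbeck (1998) | Our algorithm | Size of any (min,+) recursion |
|---|---|---|---|
| One item | $O(T^6)$ | $O(T^4)$ | $\Omega(T^4)$ |
| One item, Wagner-Whitin costs | $O(T^4)$ | $O(T^4)$ | $\Omega(T^4)$ |
| One item, arbitrary $\kappa\ge0$ | left open | $O(T^4)$ | $\Omega(T^4)$ |
| Fixed $n\ge2$ | conjectured NP-hard | $O(T^{3n+1})$ | $\Omega(T^{3n+1})$ |

Table 1: Worst-case bounds for continuous set-ups with constant capacities and start-up times.

## 3 Complexity Issues

We first show that a small recursion yields a small set of directions along which one can leave every optimal solution. We then construct instances with many optimal solutions, few of which share any one direction.

### 3.1 Directions generated by a recursion

Fix a point $g^0$ in cost space. If $\phi$ is a minimum of finitely many affine functions, let $Q(\phi)$ be the convex hull of the gradients of those that attain the minimum at $g^0$. This polytope is the superdifferential of $\phi$ at $g^0$, so it depends only on the values of $\phi$ near $g^0$. For $\alpha,\alpha'>0$,

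$$Q(\alpha\phi+\alpha'\phi')=\alpha Q(\phi)+\alpha'Q(\phi').$$

Moreover, $Q(\min\{\phi,\phi'\})$ is $Q(\phi)$, $Q(\phi')$, or the convex hull of their union. A vector $\eta\ne0$ is a *feasible direction* at $v\in Q$ if $v+\mu\eta\in Q$ for some $\mu>0$.

**Proposition 1** *Suppose that $\phi$ is computed by a (min,+) recursion of size $S$ and that $Q(\phi)$ is not a single point. Then some set of at most $2S$ vectors contains a feasible direction at every vertex of $Q(\phi)$.*

We go through the steps in order, maintaining a set that has this property for every polytope met so far that is not a point. An affine step gives a point and needs nothing.

A vertex of $\alpha Q+\alpha'Q'$ equals $\alpha v+\alpha'v'$ for vertices $v$ of $Q$ and $v'$ of $Q'$. If the sum is not a point, then one summand, say $Q$, is not a point. The direction already available at $v$ is feasible at $\alpha v+\alpha'v'$.

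A vertex $v$ of $\mathrm{conv}(Q\cup Q')$ is a vertex of $Q$ or of $Q'$, say of $Q$. If $Q$ is not a point, the direction available at $v$ remains feasible. If $Q=\{v\}$ and the hull is not a point, we add a vector leading from $v$ to another point of the hull. Each minimum thus adds at most two vectors, which proves the proposition.

### 3.2 Instances whose optimal patterns execute a program

Fix an integer $R\ge1$. All items have start-up time $L=2R+1$ and a common capacity $C$, to be chosen last. We set

$$h^a_0=2,\qquad p^a_t=h^a_t=0\quad(t\ge1)\qquad\text{for every item } a. \tag{8}$$

These costs satisfy the Wagner-Whitin condition. For a pattern, let $Y^a_t$ and $Z^a_t$ be the numbers of set-ups and start-ups of item $a$ in periods $1,\dots,t$.

The horizon consists of consecutive *stages*, possibly followed by unused periods. A stage has $4R+3$ periods, numbered locally $0,\dots,4R+2$, and belongs to one item $a$. There are three kinds of stage. Each has a prescribed form that depends on an integer *parameter* in $[-R,R]$.

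- In a *free stage* with parameter $j$, item $a$ is set up from local period $2R+2-j$ to the end of the stage.
- In a *reading* with parameter $k$, item $a$ is set up from local period $2R+2+2k$ to the end of the stage. A reading may have a designated *partner* $b\ne a$, which is then set up in local periods $1,\dots,2R+1+2k$.
- In a *comb* with parameter $j$, item $a$ is set up in any $R+j$ of the $2R$ local periods $1,3,\dots,4R-1$, called *teeth*.

A pattern is *regular* if it has the prescribed form in every stage and has no other set-ups. In particular, the machine is off in local period 0. In a free stage or a reading, the $2R+1$ pairs $(a,t)$ at which the item of the stage may start up are called *marked*.

The *nominal* pattern has all parameters zero and uses the first $R$ teeth of every comb. Let $\bar Y^a_t$ and $\bar Z^a_t$ be its counts. Between stages, define the *registers*

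$$m^a=Y^a_t-\bar Y^a_t,\qquad u^a=Z^a_t-\bar Z^a_t.$$

They are initially zero. In a regular pattern they change only as follows:

- a free stage adds $j$ to $m^a$;
- a reading subtracts $2k$ from $m^a$, and adds $2k$ to $m^b$ if it has a partner $b$;
- a comb adds $j$ to both $m^a$ and $u^a$.

A *copy block* consists of five consecutive stages of one item, without partners: a reading, a comb, a reading, a free stage and a reading. We denote their parameters by $k_1,j_1,k_2,j_2,k_3$.

A *program* is a sequence of stages in which the combs lie in designated disjoint copy blocks. In addition, each item has two designated readings: an *opening* reading that precedes all its combs, and a later *closing* reading that follows them all. An *execution* of the program is a regular pattern with the following properties.

- **(E1)** Every $m^a$ is zero at the end.
- **(E2)** In each reading, $k$ equals the value of $m^a$ on entry.
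- **(E3)** In each copy block, $j_1=-k_1$, $2j_2=k_2$, and the comb uses its first $R+j_1$ teeth.
- **(E4)** For each item $a$, the opening and closing readings have equal parameters, and $u^a$ is zero at the end.

The nominal pattern is always an execution.

**Proposition 2** *Given a program, $R$, and a horizon $T$ long enough to contain the stages, there are demands, a capacity $C\ge L$, and costs $f\ge0$ and $g^0\ge0$ such that, under (8), the optimal patterns are exactly the executions. The cost $g^0$ is positive at every marked pair. All data are integers of value polynomial in $n$ and $T$, and can be computed in polynomial time.*

We define the demands first and the costs afterwards.

*Demands.* We assign *thresholds* $\theta^a_t$ to certain pairs $(a,t)$, and let $D^a_t$ be the maximum of zero and the thresholds of item $a$ in periods $1,\dots,t$. The cumulative capacity $CY^a_t-LZ^a_t$ is non-negative and non-decreasing. Hence the least initial stock compatible with a pattern is

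$$s^a_0=\max\Big\{0,\ \max_t\big(\theta^a_t-CY^a_t+LZ^a_t\big)\Big\}. \tag{9}$$

It is attained by letting initial stock plus production up to $t$ equal $\min\{D^a_T,\ s^a_0+CY^a_t-LZ^a_t\}$. The cost of the pattern is therefore $2\sum_as^a_0+\sum_{a,t}(f^a_ty^a_t+g^a_tz^a_t)$.

Thresholds are derived from integer *levels* $\beta^a_t$. Consider a reading of item $a$, and let $\bar Y,\bar Z$ be the nominal counts of $a$ on entry. For each integer $l\in[-R,R]$, local period $2R+1+2l$ receives the level $\beta^a_t=\bar Y+l$. Each item also receives the level $\beta^a_T=\bar Y^a_T$. Wherever a level is defined, put

$$\theta^a_t=\begin{cases}C\beta^a_t-L\bar Z+R+l&\text{in the opening and closing readings of }a,\\ C\beta^a_t-LT&\text{otherwise.}\end{cases}$$

We shall choose $C\ge LT+2R$. The term of (9) for period $t$ is then at least $C-LT$ if $Y^a_t<\beta^a_t$, and at most zero if $Y^a_t>\beta^a_t$. If $Y^a_t=\beta^a_t$, the term equals

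$$L(Z^a_t-\bar Z)+R+l \tag{10}$$

in an opening or closing reading, and is at most zero elsewhere.

Call a pattern *covering* if $Y^a_t\ge\beta^a_t$ at every level. For covering patterns, $s^a_0$ is an integer in $[0,LT+2R]$ that does not depend on $C$. Every other pattern has $s^a_0\ge C-LT$ for some $a$.

In a regular pattern, a reading with parameter $k$ contains $2\max\{0,l-k\}$ set-ups of $a$ up to local period $2R+1+2l$. So at that period

$$Y^a_t-\beta^a_t=m^a-k+|k-l|, \tag{11}$$

where $m^a$ is the value on entry. By (E1), (E2) and (11), every execution is covering.

*Penalties.* We define five integer-valued functions $\psi_1,\dots,\psi_5$ of a pattern. Each will be non-negative on those covering patterns for which the earlier ones vanish.

First, let $\psi_1=\sum_a(Y^a_T-\bar Y^a_T)$. It is non-negative on covering patterns, and there it vanishes exactly under (E1).

Second, let $\psi_2$ be the sum of the following non-negative terms. We include $y^b_t$ for every pair $(b,t)$ at which no regular pattern has a set-up. For each free stage or reading of an item $a$, we also include

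- $1-y^a_t$ for the last period of the stage;
- $z^a_t$ for each unmarked period of the stage;
- $z^a_t-y^a_t+y^a_{t-1}$ for each local period other than 0, a term that equals one exactly when $a$ is switched off;
- $1-y^a_t-y^b_t$ for each local period other than 0, if there is a partner $b$.

These terms force $a$ to start once, at a marked pair, and to stay set up, while a partner fills the preceding local periods from 1 onwards. Thus $\psi_2=0$ exactly for regular patterns.

The other three functions use the following convention. Any function $F$ of the parameter of a free stage or reading is written as a linear form in the marked variables $z^a_t$ of that stage. The coefficient of each variable is the value of $F$ at the corresponding parameter. The register $m^a$ is affine in $y$. The final value of $u^a$ is written as the number of teeth used by $a$ minus the nominal number, which is also affine in $y$. These expressions are defined for all patterns and are correct for regular ones.

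Third, let $\psi_3=\sum(m^a-k)$, summed over all readings. By (11) with $l=k$, each term is non-negative for a regular covering pattern. The sum then vanishes exactly under (E2).

Fourth, for a copy block let $y_{[e]}$ be the set-up variable of the $e$-th tooth, and put

$$\sigma=R^2+\sum_{e=1}^{2R}\big((e-R)^2-(e-R-1)^2\big)\,y_{[e]}.$$

The coefficients increase strictly with $e$. Hence $\sigma\ge j_1^2$, with equality exactly when the first $R+j_1$ teeth are used. Define

$$\psi_4=\sum_{\text{copy blocks}}\Big[(2\sigma+2k_1^2-k_2^2)+(2j_2^2+2k_3^2-k_2^2)\Big].$$

Under (E2) a reading changes the sign of $m^a$, so $k_2=j_1-k_1$ and $k_3=j_2-k_2$. The term of a block then equals

$$2(\sigma-j_1^2)+(j_1+k_1)^2+(2j_2-k_2)^2 .$$

So $\psi_4\ge0$, with equality exactly under (E3).

Fifth, let $k^a_{\rm op}$ and $k^a_{\rm cl}$ be the parameters of the opening and closing readings of $a$, and let $u^a$ have its final value. Define

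$$\psi_5=\sum_a\Big[2s^a_0-(R+k^a_{\rm op})-(R+k^a_{\rm cl}+Lu^a)\Big].$$

By (E2) and (11), the only level of a reading that is met with equality has $l=k$. It lies in the period just before the start-up of $a$. So (10) gives

$$s^a_0=\max\{R+k^a_{\rm op},\ R+k^a_{\rm cl}+Lu^a\},\qquad \psi_5=\sum_a\big|k^a_{\rm op}-k^a_{\rm cl}-Lu^a\big|.$$

Since $|k^a_{\rm op}-k^a_{\rm cl}|\le2R<L$, the function $\psi_5$ vanishes exactly under (E4).

*Costs.* The functions $\psi_1,\dots,\psi_4$ and $\psi_5-2\sum_as^a_0$ are affine in $(y,z)$. Let $B$ be the sum of the absolute values of all their coefficients and constant terms, plus $2n(LT+2R)$. Then $B$ does not depend on $C$, and $|\psi_e|\le B$ on covering patterns. Put $M=4B+1$ and

$$\Psi=M^4\psi_1+M^3\psi_2+M^2\psi_3+M\psi_4+\psi_5 .$$

Executions have $\Psi=0$. For any other covering pattern, the first non-zero $\psi_e$ is at least one, and so $\Psi>0$.

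Let $f$ and $g^0$ be the coefficients of $y$ and $z$ in $\Psi-2\sum_as^a_0$. The cost of a pattern is then $\Psi$ plus a constant. Every $y^a_t$ has coefficient one in $\psi_1$, so $f>0$. A marked $z^a_t$ is absent from $\psi_1$ and has coefficient one in $\psi_2$, so its cost is positive. An unmarked $z^a_t$ can occur only in $\psi_2$, where its coefficient is non-negative.

The cost $F_0$ of the nominal pattern does not depend on $C$. Choose $C=LT+2R+F_0$. A pattern that is not covering then costs at least $2(C-LT)>F_0$. All the numbers above are explicit and polynomially bounded, so Proposition 2 is proved.

### 3.3 The lower bound for a fixed number of items

**Proposition 3** *Fix $n\ge1$. For every sufficiently large $T$, there are demands, constant capacities and constant start-up times for $n$ items with the following property. Any (min,+) recursion that computes the optimal value of $LCST$ under (8), for all non-negative set-up and start-up costs, has size $\Omega(T^{3n+1})$.*

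*Operations.* In an execution, the following operations take a bounded number of stages and leave all other registers unchanged.

- A free stage *loads* a new value into $m^a$. Its parameter is the new value minus the old one.
- A reading without a partner *negates* $m^a$. Two negations *display* $m^a$: its value is the parameter of the first reading, and is restored by the second.
- A reading of $a$ with partner $b$, followed by a negation of $m^a$, adds $2m^a$ to $m^b$. Negating $m^a$ before and after this operation subtracts $2m^a$ instead.
- A copy block entered with $m^a=m$ has parameters $(m,-m,-2m,-m,m)$. It negates $m^a$ and subtracts $m$ from $u^a$. Followed by a negation, it therefore subtracts $m^a$ from $u^a$. Preceded by a negation instead, it adds $m^a$ to $u^a$.

We can consequently add $2m^a$ to $u^b$ for any $a$ and $b$. If $a=b$, we use the last operation twice. Otherwise we add $2m^a$ to $m^b$, add $m^b$ to $u^b$, restore $m^b$, and subtract $m^b$ from $u^b$.

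*The program.* Let $K=5n$. For an integer $r$, let $a(r)\in\{1,\dots,n\}$ be congruent to $r$ modulo $n$.

1. For $r=1-n,\dots,0$, load $m^{a(r)}$, call the new value $w_r$, and display it. The first reading of this display is the opening reading of $a(r)$.
2. For $r=1,\dots,K$, with $a=a(r)$:
   - load $m^a$, call the new value $w_r$, and display it;
   - for each $r'$ with $r-n<r'<r$, add $2m^a$ to $m^{a(r')}$, display the result, and subtract $2m^a$ again;
   - for each $b=1,\dots,n$, add $2m^a$ to $u^b$ a total of $r^{b-1}$ times.
3. For each item $a$, display $m^a$ and then load it once more. The first reading of this display is the closing reading of $a$.

The number $\nu$ of stages depends only on $n$. We take the largest $R$ with $\nu(4R+3)\le T$, so that $R=\Theta(T)$, and apply Proposition 2.

Condition (E1) determines the final loads. Condition (E4) says that $w_r=w_{r+K}$ for $r=1-n,\dots,0$, and that

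$$\sum_{r=1}^K r^{\,b-1}w_r=0\qquad(b=1,\dots,n). \tag{12}$$

An execution is thus determined by $w=(w_1,\dots,w_K)$. Every parameter is a linear form in $w$ with integer coefficients that do not depend on $R$. Conversely, every integer solution of (12) for which these forms lie in $[-R,R]$ gives an execution. Let $\mathcal W$ be the set of these solutions.

Any $n$ columns of (12) form a non-singular Vandermonde matrix. The integer solutions therefore form a lattice of rank $4n$. Fix a basis of this lattice. Its integer combinations belong to $\mathcal W$ whenever their coefficients are, in absolute value, at most a sufficiently small constant times $R$. Hence

$$|\mathcal W|=\Omega(R^{4n}). \tag{13}$$

From now on, indices are read modulo $K$. The parameters of the free stages and readings include, for every $r$,

$$w_r,\qquad w_{r-e}+2w_r\quad(1\le e<n),\qquad w_r-w_{r-n}. \tag{14}$$

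*Counting directions.* Take a recursion of size $S$ as in the statement. Fix $f$ and the unmarked start-up costs at the values given by Proposition 2. What remains is a recursion in the marked start-up costs. It is correct in a neighbourhood of $g^0$, because the marked entries of $g^0$ are positive. The polytope of its last function is therefore

$$Q=\mathrm{conv}\{\chi(w):w\in\mathcal W\},$$

where $\chi(w)$ lists the marked start-up variables of the execution $w$. The $\chi(w)$ are distinct 0–1 vectors, so all of them are vertices of $Q$. Each has exactly one entry equal to one in every free stage and every reading.

We claim that a vector $\eta$ is a feasible direction at no more than $(2R+1)^{n-1}$ vertices. Suppose that it is feasible at $\chi(w)$. Then

$$\eta=\sum_{w'\ne w}\lambda_{w'}\big(\chi(w')-\chi(w)\big),\qquad\lambda\ge0,$$

and we can fix some $w'$ with $\lambda_{w'}>0$.

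Consider a free stage or reading in which $w$ and $w'$ have different parameters. At the marked pair used by $w$, every term of the sum is non-positive and the term of $w'$ is negative. So $\eta$ is negative there. Now let $\eta$ also be feasible at $\chi(\tilde w)$. As $Q$ lies in the non-negative orthant, $\chi(\tilde w)$ must equal one at that pair. We conclude that *$\tilde w$ agrees with $w$ on every form in (14) on which $w'$ differs from $w$.*

Let $A=\{r:w_r\ne w'_r\}$. Since $w-w'$ is a non-zero solution of (12), we have $|A|\ge n+1$. Let $A^+$ be the set of indices at cyclic distance at most $n$ from $A$. The forms $w_r$ show that $\tilde w_r=w_r$ for $r\in A$. If $r'\in A^+\setminus A$, then (14) contains a form with exactly two non-zero coefficients, one at $r'$ and one at some $r\in A$. This form differs between $w$ and $w'$, so it agrees between $\tilde w$ and $w$. It follows that $\tilde w_{r'}=w_{r'}$. Thus $\tilde w$ and $w$ agree on $A^+$.

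Next, $|A^+|\ge3n+1$. This is clear if $A^+$ contains all $5n$ indices. Otherwise some maximal cyclic interval outside $A$ has at least $2n+1$ indices. Its first $n$ and last $n$ indices lie in $A^+\setminus A$, and so $|A^+|\ge|A|+2n$.

We may therefore fix $3n+1$ coordinates on which every such $\tilde w$ agrees with $w$. Of the remaining $2n-1$ coordinates, any $n-1$ determine the other $n$ through (12). Each coordinate lies in $[-R,R]$, which proves the claim.

Proposition 1 and (13) now give

$$2S\,(2R+1)^{n-1}\ \ge\ |\mathcal W|=\Omega(R^{4n}).$$

Hence $S=\Omega(R^{3n+1})=\Omega(T^{3n+1})$, and Proposition 3 is proved.

The inequality $L>2R$ was needed only to force $u^a=0$. For a program without combs, Proposition 2 therefore holds with $L=0$ as well. Delete the additions to $u^b$ from the program above, so that (12) disappears. Then $|\mathcal W|=\Omega(R^{5n})$, $|A|\ge1$ and $|A^+|\ge2n+1$. A direction is now feasible at no more than $(2R+1)^{3n-1}$ vertices. We obtain:

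**Corollary 4** *For fixed $n$ and zero start-up times, Proposition 3 holds with $\Omega(T^{2n+1})$ in place of $\Omega(T^{3n+1})$.*

### 3.4 Hardness for arbitrary algorithms

The same instances give a weaker, conditional bound outside the (min,+) model. Deciding whether an $N$-vertex graph has a clique of size $n$ is W[1]-hard with parameter $n$ (Downey and Fellows, 1995). Under the Exponential Time Hypothesis, it cannot be done in time $F(n)N^{o(n)}$ for any computable $F$ (Chen *et al*, 2006).

**Proposition 5** *Problem $LCST$ is W[1]-hard with parameter $n$, even under (8) and with polynomially bounded integer data. Under the Exponential Time Hypothesis, it has no $F(n)T^{o(n)}$ algorithm for any computable $F$.*

Give the vertices positive integer labels $\ell(v)=O(N^3)$ such that the sums $\ell(v)+2\ell(v')$ are distinct over all ordered pairs, including those with $v=v'$. The labels can be chosen greedily. Indeed, a new label occurs in $O(N^3)$ forbidden equations. An equation in which it does not cancel excludes at most one value. An equation in which it cancels would equate two distinct earlier labels, and so never holds.

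Let $R=3\max_v\ell(v)$. The program first loads and displays a value $w_a$ in each register $m^a$; these displays supply the opening readings. For each pair $a<b$, it then adds $2m^a$ to $m^b$, displays $w_b+2w_a$, and restores $m^b$. It ends with step 3 above. Every vector of labels gives an execution, and $T=O(n^2N^3)$.

Apply Proposition 2, and then raise certain start-up costs by one. In the first reading of the display of $w_a$, do so at all parameters that are not labels. In the first reading of the display of $w_b+2w_a$, do so at all parameters that are not of the form $\ell(v)+2\ell(v')$ with $v$ and $v'$ adjacent. The optimal value remains $F_0$ exactly when some execution avoids all these surcharges. By the choice of labels, this happens exactly when the graph has a clique of size $n$. Both assertions follow.

## 4 Solution Approach

We return to arbitrary time-varying costs and include constraint (7). Let $X^i_t=D^i_t+s^i_t$ be the *cumulative supply* of item $i$, so that $X^i_0=s^i_0$ and $X^i_t-X^i_{t-1}=x^i_t$. Put $p^i_0=0$ and $c^i_t=p^i_t+\sum_{\tau=t}^Th^i_\tau$. The production and holding costs of item $i$ are then

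$$c^i_0X^i_0+\sum_{t=1}^Tc^i_t\,(X^i_t-X^i_{t-1})-\sum_{t=1}^Th^i_tD^i_t. \tag{15}$$

The items interact only through the pattern. Once the pattern is fixed, each item separately minimises (15) subject to

$$X^i_t\ge D^i_t\quad(0\le t\le T),\qquad X^i_T=D^i_T,\qquad 0\le X^i_t-X^i_{t-1}\le C^iy^i_t-L^iz^i_t\quad(1\le t\le T).$$

This is a non-empty polytope, and the argument of Florian and Klein applies to it. Take an optimal vertex, and cut the sequence $0,\dots,T$ between $t-1$ and $t$ whenever $X^i_t-X^i_{t-1}$ lies strictly between its bounds. Each resulting piece contains an index $l$ with $X^i_l=D^i_l$. Otherwise the whole piece could be shifted slightly in either direction, which is impossible at a vertex. Within a piece, every increment is $0$, $C^i-L^i$ or $C^i$.

Accordingly, let $G^i$ be the set of numbers in $[0,D^i_T]$ of the form

$$D^i_l\pm\big(q\,C^i+q'(C^i-L^i)\big),\qquad 0\le l\le T,\quad q,q'\in\mathbb Z_{\ge0},\quad q+q'\le T. \tag{16}$$

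This set has $O(T^3)$ elements and does not depend on the pattern. We have established the following.

**Proposition 6** *With constant capacities and start-up times, $LCST$, with or without (7), has an optimal solution in which $X^i_t\in G^i$ for all $i$ and $t$.*

We shall also need minima over sliding windows. The block method below is that of van Herk (1992) and Gil and Werman (1993), applied to unevenly spaced points.

**Observation 7** *Let $H$ be a sorted finite set of reals, let $\Delta\ge0$, and let a value $\phi(\xi)$ be given for each $\xi\in H$. The minima of $\phi$ over $H\cap[\zeta-\Delta,\zeta]$, for all $\zeta\in H$, can be computed in $O(|H|)$ time by a sequence of binary minima that does not depend on $\phi$.*

Divide $H$ into blocks from left to right. A block begins at the least unassigned point $\gamma$ and contains all points of $H$ in $[\gamma,\gamma+\Delta]$. Compute all prefix and suffix minima within each block. The window ending at $\zeta$ contains the first point of the block of $\zeta$, but not the first point of the preceding block. It is thus the union of a prefix of one block and a possibly empty suffix of the preceding block, so one more minimum gives its value. A single scan locates the left ends of all windows.

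### 4.1 Dynamic Program for a fixed number of items

Let $G=G^1\times\dots\times G^n$ and $D_t=(D^1_t,\dots,D^n_t)$. For $X\in G$ and $j\in\{0,\dots,n\}$, consider the plans for periods up to $t$ that

- meet the demands, the capacity constraints and the constraints on patterns up to $t$;
- have all their cumulative supply vectors in $G$, the last one being $X$;
- have the machine set up for item $j$ in period $t$, where $j=0$ means that it is off.

Let $V_t(j,X)$ be the least cost of such a plan, measured with $c$, $f$ and $g$. It is $+\infty$ if there is no such plan, and in particular unless $X\ge D_t$. Initially,

$$V_0(0,X)=\sum_ic^i_0X^i,\qquad V_0(i,X)=+\infty\quad(i\ge1).$$

Let $U_t(i,X)$ be the least cost of such a plan up to period $t-1$, with any final machine state, after which item $i$ may start up in period $t$. Then

$$U_t(i,X)=\begin{cases}\min_{j\ne i}V_{t-1}(j,X)&\text{if }\kappa^i=0,\\ \min_jV_{t-1-\kappa^i}(j,X)&\text{if }1\le\kappa^i<t\text{ and }X\ge D_{t-1},\\ +\infty&\text{otherwise.}\end{cases} \tag{17}$$

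In the second case, the $\kappa^i$ periods required by (7) leave the supply unchanged. They add no cost, because holding costs are included in $c$. Their demands are met exactly when $X\ge D_{t-1}$.

Write $X[i,\xi]$ for $X$ with its $i$-th component replaced by $\xi\in G^i$. For $t\ge1$ and $X\ge D_t$,

$$V_t(0,X)=\min_jV_{t-1}(j,X), \tag{18}$$

$$V_t(i,X)=f^i_t+c^i_tX^i+\min\begin{cases}\displaystyle\min_{X^i-C^i\le\xi\le X^i}\big\{V_{t-1}(i,X[i,\xi])-c^i_t\xi\big\}\\[2ex] \displaystyle g^i_t+\min_{X^i-C^i+L^i\le\xi\le X^i}\big\{U_t(i,X[i,\xi])-c^i_t\xi\big\}.\end{cases} \tag{19}$$

In period $t$ the machine is off, continues with an item, or starts an item up. These cases are represented by (18) and the two lines of (19), in which $X^i-\xi$ is the quantity produced. Conversely, each finite term extends a feasible plan by a feasible period. The equations are therefore correct by induction on $t$. By Proposition 6 and (15), the optimal value is

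$$\min_jV_T(j,D_T)-\sum_{i,t}h^i_tD^i_t,$$

and stored minimisers give an optimal plan.

To evaluate (19), fix $t$, $i$ and all components of $X$ except $X^i$. The expressions in braces then depend only on $\xi$. Observation 7, with $\Delta=C^i$ and with $\Delta=C^i-L^i$, gives both inner minima for all $X^i\in G^i$ in $O(|G^i|)$ time. A period thus takes $O(n^2|G|)$ operations, and the whole computation takes

$$O\Big(n^2\,T\prod_i|G^i|\Big). \tag{20}$$

Generating and sorting the sets $G^i$ takes a further $O(nT^3\log T)$ operations.

Which states are infinite does not depend on the costs. Once these states are deleted, every step adds an affine function of the costs or takes a minimum. This proves the upper bound that matches Proposition 3.

**Proposition 8** *For every fixed $n$, problem $LCST$ with constant capacities, constant start-up times and time-varying costs can be solved in $O(T^{3n+1})$ arithmetic operations by a (min,+) recursion. The same holds with start-ups of any length, modelled by (7).*

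For rational data, every intermediate value is a sum of polynomially many terms formed from the input, and has polynomial encoding length. The algorithm therefore also runs in polynomial time in the bit model. So the problem with a fixed number of items is not NP-hard unless P = NP.

### 4.2 Dynamic Program for one item and for commensurable start-up times

For $n=1$, Proposition 8 gives an $O(T^4)$ bound without the Wagner-Whitin condition.

A further saving arises when $L^i/C^i$ is a fraction with denominator $\rho$. Every number in (16) then has the form $D^i_l+eC^i/\rho$, where $e$ is an integer and $|e|\le\rho T$. We may replace $G^i$ by the $O(\rho T^2)$ numbers of this form in $[0,D^i_T]$, since Proposition 6 remains true for a larger set. Hence (20) gives:

**Corollary 9** *With constant capacity and a constant start-up time of any length, $SILCST$ can be solved in $O(T^4)$ operations. For fixed $n$, if all ratios $L^i/C^i$ are fractions with bounded denominators, then $LCST$, with or without (7), can be solved in $O(T^{2n+1})$ operations by a (min,+) recursion.*

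## 5 Final Remarks

For a fixed number of items with constant capacities and start-up times, the smallest (min,+) recursion for $LCST$ has worst-case size $\Theta(T^{3n+1})$. With start-up costs but zero start-up times, Corollaries 4 and 9 give $\Theta(T^{2n+1})$. In this model of computation, start-up times thus cost exactly one factor of order $T$ per item, and the Wagner-Whitin condition does not lower the exponent.

We have carried out no computational experiments. The multi-item recursion is mainly of theoretical interest. The single-item recursion could serve as the pricing routine in Vanderbeck's column generation scheme, since Section 4 makes no use of the signs of the costs.

Two questions remain open. Proposition 3 does not exclude a faster algorithm outside the (min,+) model, and we do not know whether $SILCST$ can be solved in $O(T^{4-\varepsilon})$ time for some $\varepsilon>0$. Our hard instances also rely on time-varying set-up and start-up costs and on variable initial stocks. Stationary costs may permit a smaller exponent.
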